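# ON THE NUMBER OF NEWTON STEPS THAT FIXED-POINT ITERATIONS CAN SAVE FOR A CLASS OF NONSYMMETRIC ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $XCX-XD-AX+B=0$ be a Riccati equation that has a positive solution, where $B$ and $C$ are positive and $I\otimes A+D^T\otimes I$ is a nonsingular $M$-matrix. Guo and Laub compute its minimal positive solution by a basic fixed-point iteration followed by Newton's method. We determine, up to an absolute constant factor, how many Newton steps the first phase can save in the best case. When both methods start from zero, the $p$th fixed-point iterate is dominated in every entry by a Newton iterate of index $O(r\log(1+p/r))$, where $r$ is the nonnegative rank of $C$. The bound does not otherwise depend on the dimensions or on the coefficients, and it holds in the singular case. For the equations of transport theory it is $O(\log(1+p))$. A family of examples shows that the order $r\log(1+p/r)$ is attained for all $p$ and $r$.

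**Key words.** nonsymmetric algebraic Riccati equations, $M$-matrices, Newton's method, fixed-point iterations, lower bounds, Strahler number

**AMS subject classifications.** 15A24, 65H10, 05C05

## 1. Introduction

Models in transport theory and in the theory of fluid queues lead to equations of the form

$$\mathcal R(X)=XCX-XD-AX+B=0, \tag{1.1}$$

with an unknown $X\in\mathbb R^{m\times n}$ (see [10] and [2]). Inequalities between matrices are understood entrywise. A $Z$-matrix is a square matrix with nonpositive off-diagonal entries, and an $M$-matrix is here a nonsingular $Z$-matrix with a nonnegative inverse. We call (1.1) *admissible* if it has a positive solution and

$$B>0,\qquad C>0,\qquad I\otimes A+D^T\otimes I\ \text{ is an $M$-matrix}. \tag{1.2}$$

This is the class studied by Guo and Laub [9]. It contains the transport equations of [10], in which $C=qq^T$ for a positive vector $q$.

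We identify linear operators on $\mathbb R^{m\times n}$ with their matrices and put

$$\mathcal M_X(H)=(A-XC)H+H(D-CX),\qquad \mathcal L=\mathcal M_0 .$$

Newton's method is

$$X_0=0,\qquad X_{k+1}=\mathcal N(X_k),\qquad \mathcal N(X)=X+\mathcal M_X^{-1}\mathcal R(X). \tag{1.3}$$

Let $A=A_1-A_2$ and $D=D_1-D_2$, where $A_1,D_1$ are $Z$-matrices and $A_2,D_2\ge0$, and put $\mathcal L_1(H)=A_1H+HD_1$. The corresponding *basic fixed-point iteration* is

$$Y_0=0,\qquad Y_{p+1}=\mathcal L_1^{-1}(Y_pCY_p+Y_pD_2+A_2Y_p+B). \tag{1.4}$$

When $A_2=0$ and $D_2=0$ we write $F_p$ for $Y_p$. This iteration is called FP3 in [9]. The following facts are contained in Theorems 2.1 and 3.1 of [9] and in the proof of Proposition 4.1 there.

**THEOREM 1.1.** *An admissible equation has a minimal positive solution $S$. The operator $\mathcal M_X$ is an $M$-matrix whenever $0\le X<S$. The sequences $\{X_k\}$ and $\{Y_p\}$ increase strictly to $S$, and $\mathcal R(Y_p)>0$ for all $p$.*

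A step of (1.4) is much cheaper than a step of (1.3). For this reason Algorithm 4.4 of [9] takes a number of fixed-point steps before turning to Newton's method. We ask how much can be gained in this way.

The comparison in [9] is asymptotic. If $\mathcal M_S$ is nonsingular, Newton's method converges quadratically and (1.4) linearly. If $\mathcal M_S$ is singular, Newton's method converges at least linearly and (1.4) sublinearly. The convergence theory was later extended to nonnegative coefficients [7], [8] and to quadratic vector equations [12]. Asymptotic rates do not describe the initial steps, which are the ones that the fixed-point phase replaces.

Nonasymptotic results are available for general positive polynomial systems. Newton's $p$th iterate dominates the $p$th fixed-point iterate [4, Theorem 4.1], and there are systems on which the fixed-point iteration is exponentially slower [6]. Iteration bounds for Newton's method in terms of the bit size of the coefficients are proved in [4] and [15]. In [11] the Newton iterates are compared coefficientwise with the solution, regarded as a formal power series. To our knowledge, $Y_p\le X_p$ is the best published comparison of (1.3) and (1.4) that does not depend on the values of the coefficients.

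The *nonnegative rank* of $C$ is the least $r$ such that $C$ is a sum of $r$ nonnegative matrices of rank one. It is at most $\min(m,n)$. For integers $p,r\ge1$, let $\kappa(p,r)$ be the least $k$ such that

$$Y_p\le X_k$$

for every basic fixed-point iteration and every admissible equation, of any size, in which $C$ has nonnegative rank at most $r$. Throughout, $\log$ denotes the logarithm to base 2.

**THEOREM 1.2.** *There are absolute constants $c_1,c_2>0$ such that, for all $p,r\ge1$,*

$$c_1\,r\log(1+p/r)\le\kappa(p,r)\le c_2\,r\log(1+p/r).$$

*More precisely,*

$$\kappa(p,r)\le\Big\lceil 6\log\binom{p+r}{r}+\log(pr^2)+7\Big\rceil, \tag{1.5}$$

*and, if $p\ge160r$,*

$$\kappa(p,r)>r\big(\log(p/r)-\log\log(p/r)-5\big). \tag{1.6}$$

Thus, when $r$ is bounded, the fixed-point iterations are exponentially slower than Newton's method on every admissible equation and in every entry. When $r$ is comparable to $p$, they can keep pace with Newton's method up to a constant factor.

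In Section 2 we write both iterates as sums over walks. The upper bound is proved in Section 3 by rearranging these walks, and the examples are constructed in Section 4. Section 5 draws the consequences for algorithms.

Several ideas are borrowed. The description of Newton's method by trees of bounded Strahler number is due to Esparza, Kiefer, and Luttenberger [5], and rearrangements of such trees are used in [11]. Sample path interpretations of Riccati iterations appear in [2]. Counting rearrangements of increments is a classical method for random walks [14]. We also use Cartesian trees [17], the last-exit argument for Eulerian trails [1], heavy and light edges [13], and the cycle lemma [3]. Chains of scalar quadratic equations are used to slow down Newton's method in [4, Section 7]. Our examples produce a chain of a similar kind inside (1.1).

## 2. Expansions of the iterates

We first record some standard order relations. Let

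$$\Omega=\{X:\ 0\le X<S,\ \mathcal R(X)\ge0\}.$$

**LEMMA 2.1.** *The map $\mathcal N$ takes $\Omega$ into itself and preserves order there. Moreover, $Y_p\le F_p\le X_p$ for all $p$.*

*Proof.* For $X\in\Omega$ we have $\mathcal N(X)\ge X$, and Taylor's formula gives

$$\mathcal M_X\big(Z-\mathcal N(X)\big)=(Z-X)C(Z-X)-\mathcal R(Z) \tag{2.1}$$

for every $Z$. Taking $Z=S$ and $Z=\mathcal N(X)$ shows that $\mathcal N(X)\in\Omega$. Let $X\le X'$ in $\Omega$ and take $Z=\mathcal N(X')$. Then $\mathcal R(Z)=(Z-X')C(Z-X')$ and $0\le Z-X'\le Z-X$. Hence $Z\ge\mathcal N(X)$ by (2.1).

The right-hand side of (1.4) is an increasing function of $Y_p\ge0$, and it equals $Y_p+\mathcal L_1^{-1}\mathcal R(Y_p)$. Also, $0\le\mathcal L_1^{-1}\le\mathcal L^{-1}\le\mathcal M_X^{-1}$ for $X\in\Omega$. If $Y_p\le F_p\le X_p$, it follows that

$$Y_{p+1}\le F_p+\mathcal L_1^{-1}\mathcal R(F_p)\le F_{p+1}\le\mathcal N(F_p)\le X_{p+1}.\qquad\square$$

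It is therefore enough to compare $X_k$ with $F_p$.

A *tree* $\tau$ is either empty or consists of a root, a left subtree $\tau'$, and a right subtree $\tau''$. Its *height* $h$ and *Strahler number* $\sigma$ are zero if it is empty. Otherwise

$$h(\tau)=1+\max\{h(\tau'),h(\tau'')\},\qquad
\sigma(\tau)=\begin{cases}\sigma(\tau')+1,&\sigma(\tau')=\sigma(\tau''),\\ \max\{\sigma(\tau'),\sigma(\tau'')\},&\sigma(\tau')\ne\sigma(\tau'').\end{cases}$$

By induction, the number $|\tau|$ of vertices satisfies

$$2^{\sigma(\tau)}-1\le|\tau|\le2^{h(\tau)}-1. \tag{2.2}$$

Define nonnegative matrices by $W(\emptyset)=X_1$ and $W(\tau)=\mathcal L^{-1}\big(W(\tau')CW(\tau'')\big)$. The next lemma is the expansion of [5] in our setting.

**LEMMA 2.2.** *For all $p,k\ge0$,*

$$F_p=\sum_{h(\tau)<p}W(\tau),\qquad X_k=\sum_{\sigma(\tau)<k}W(\tau).$$

*Proof.* The first formula follows from $F_{p+1}=X_1+\mathcal L^{-1}(F_pCF_p)$.

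For the second, we show by induction that $H_k=X_{k+1}-X_k$ is the sum over the trees with $\sigma=k$. This is clear for $k=0$. For $k\ge1$ we have $\mathcal R(X_k)=H_{k-1}CH_{k-1}$. The operator $\mathcal J(H)=\mathcal L^{-1}(X_kCH+HCX_k)$ comes from a regular splitting of the $M$-matrix $\mathcal M_{X_k}$, so its spectral radius is less than one [16]. Thus

$$H_k=\sum_{i\ge0}\mathcal J^i\mathcal L^{-1}(H_{k-1}CH_{k-1}).$$

In a tree with $\sigma=k$, the roots of the subtrees with $\sigma=k$ form a path starting at the root. The last vertex of this path has two subtrees with $\sigma=k-1$. Each of its other vertices has, off the path, one subtree with $\sigma<k$. The $i$th term of the series is the sum over the trees for which the path has $i$ edges. $\square$

A complete tree has $\sigma=h$, so a comparison term by term gives only $F_p\le X_p$. To do better we split each $W(\tau)$ further.

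Let $v_1,\dots,v_N$ be distinct real numbers, called *levels*. Their *Cartesian tree* has vertices $1,\dots,N$. Its root is the vertex of lowest level, and the two subtrees are the Cartesian trees of the parts to the left and to the right of the root. The subtree rooted at $u$ is the largest interval containing $u$ on which $v_u$ is the minimum. Consequently,

$$u\text{ is an ancestor of }t\ne u\iff v_u\text{ is the lowest level in the interval with ends }u,t. \tag{2.3}$$

We apply $h$ and $\sigma$ to sequences through their Cartesian trees.

**LEMMA 2.3.** *The height of an interval of a sequence is at most that of the whole sequence. If a sequence is cut into $q$ intervals, each with $\sigma\le s$, then the whole sequence has $\sigma<s+1+\log q$.*

*Proof.* The first assertion follows from (2.3). For the second, we may assume that $s$ is an integer and that the whole sequence has $\sigma=s+1+j$ with $j\ge0$. Its tree then has $2^j$ disjoint subtrees with $\sigma=s+1$. If one of them lay within one of the $q$ intervals, it would also be a subtree of the Cartesian tree of that interval, which is impossible. Each of them therefore straddles a cut, and $2^j\le q-1$. $\square$

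Now write $C=\sum_{\ell=1}^rf_\ell g_\ell^T$ with vectors $f_\ell,g_\ell\ge0$, and call $1,\dots,r$ *labels*. An *edge* consists of an initial label, a final label, and a real increment. A *datum* $\Delta$ of size $N\ge1$ consists of a starting label $\ell_1$, a starting level $v_1>0$, and $N-1$ numbered edges.

A *walk* on $\Delta$ is an ordering of all these edges in which the first edge begins with $\ell_1$ and every later edge begins with the final label of its predecessor. It has $N$ vertices, with labels $\ell_1,\dots,\ell_N$ and with levels $v_1,\dots,v_N$ obtained by adding the increments. Let $\mathcal W(\Delta)$ be the set of walks on $\Delta$ whose levels are all positive.

We always assume that no nonempty set of increments has sum zero. This excludes a set of measure zero and makes the levels of every walk distinct.

**LEMMA 2.4.** *There are nonnegative matrices $\omega(\Delta)$ such that, for every set $\mathcal T$ of trees with $N\ge1$ vertices,*

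$$\sum_{\tau\in\mathcal T}W(\tau)=\frac1{(N-1)!}\int\omega(\Delta)\;\#\{w\in\mathcal W(\Delta):\text{ the Cartesian tree of }w\text{ is in }\mathcal T\}\,d\Delta .$$

*Here $d\Delta$ denotes summation over all labels and integration over $v_1$ and the increments.*

*Proof.* By (1.2), $A$ and $D$ are $Z$-matrices and

$$\mathcal L^{-1}(H)=\int_0^\infty e^{-zA}He^{-zD}\,dz .$$

Put $K(x)=e^{-xA}X_1$ for $x\ge0$ and $K(x)=X_1e^{xD}$ for $x\le0$. Then $K(x)\ge0$ and $W(\emptyset)=K(0)$. For $|\tau|=N\ge1$ we claim that

$$W(\tau)=\int K(v_1)\,C\,K(v_2-v_1)\,C\cdots C\,K(v_N-v_{N-1})\,C\,K(-v_N)\,dv, \tag{2.4}$$

where $v$ ranges over the positive sequences with Cartesian tree $\tau$.

To prove this by induction, insert the formulas for $\tau'$ and $\tau''$ in

$$W(\tau)=\int_0^\infty e^{-zA}W(\tau')CW(\tau'')e^{-zD}dz.$$

Give the root the level $z$, and raise all levels in the two subtrees by $z$. Since $e^{-zA}K(x)=K(x+z)$ and $K(-x)e^{-zD}=K(-x-z)$ for $x\ge0$, we obtain (2.4).

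After each $C$ is expanded, the integrand is the sum over $\ell_1,\dots,\ell_N$ of

$$\Big(\prod_{i=1}^{N-1}g_{\ell_i}^TK(v_{i+1}-v_i)f_{\ell_{i+1}}\Big)\,K(v_1)f_{\ell_1}g_{\ell_N}^TK(-v_N). \tag{2.5}$$

All walks on a datum have the same final level. They also have the same final label, as is seen by counting the edges that enter and leave each label. The factors in parentheses are scalars. Hence (2.5) has the same value for all walks in $\mathcal W(\Delta)$. Call this value $\omega(\Delta)$, and put $\omega(\Delta)=0$ if $\mathcal W(\Delta)$ is empty. Both $\omega$ and $d\Delta$ are invariant under renumbering of the edges, and the result follows by averaging over the $(N-1)!$ renumberings. $\square$

## 3. Comparison with Newton's method

Fix $p,r\ge1$ and put

$$\Lambda=\binom{p+r}{r}.$$

This is the number of $r$-tuples of nonnegative integers with sum at most $p$. In the next three lemmas, $\Delta$ is any datum of size $N$ and $\mathcal W=\mathcal W(\Delta)$. We bound the proportion of walks of small height from above, and the proportion of walks of small Strahler number from below.

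**LEMMA 3.1.** *At most $\Lambda^6|\mathcal W|/N$ walks in $\mathcal W$ have height at most $p$.*

*Proof.* At each vertex of a tree, call the larger of the two subtrees *heavy* and the other *light*, choosing the left one as heavy in case of a tie. Call a vertex *special* if it has at most $p-1$ ancestors and the path to it from the root enters a light subtree at most $4r-2$ times.

A vertex is determined by its depth together with the depths of the ancestors at which this path enters a light subtree. For a special vertex these depths form a subset of $\{0,\dots,p-1\}$ with fewer than $4r$ elements. So every tree has at most

$$\sum_{i\le4r}\binom pi\le\binom{p+4r}{4r}\le\Lambda^4 \tag{3.1}$$

special vertices.

Let $w\in\mathcal W$ have height at most $p$, and let $t$ be any vertex. We shall construct $w'\in\mathcal W$ in which $t$ is special, in such a way that each pair $(w',t)$ arises from at most $\Lambda^2$ pairs $(w,t)$. Together with (3.1), this proves the lemma.

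*The pieces.* Let $t_1<\dots<t_a$ be the ancestors of $t$ to its right, and put $t_0=t$. For $1\le i\le a$, call the part of $w$ from $t_{i-1}$ to $t_i$ a *piece*. Its length is $t_i-t_{i-1}$. By (2.3), the interior vertices of a piece lie above its first vertex, and its last vertex lies below its first vertex. All vertices after $t_a$ lie above $t_a$.

Suppose the pieces are put in any other order in which the labels match, starting with the label of $t$. The label and level at position $t_a$ do not change, and this level remains the lowest from $t$ onward. The new walk therefore belongs to $\mathcal W$. By (2.3), the ancestors of $t$ to its right are again exactly the last vertices of the pieces.

*Permitted orders.* For each label, list the pieces that begin with it, in their order of occurrence. Let $\ell_*$ be the label of $t_a$. For $\ell\ne\ell_*$, call the last piece in the list of $\ell$ *fixed*. Call all other pieces *free*. Permute the free pieces within each list in any way. Then start at the label of $t$ and always follow the first unused piece in the list of the current label.

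This tour uses all the pieces. Indeed, counting entering and leaving pieces shows that it can stop only at $\ell_*$. When it stops, no unused piece leaves $\ell_*$, and equally many unused pieces enter and leave each label. If the list of some $\ell$ is not exhausted, its fixed piece is unused, and hence the list of the final label of that piece is not exhausted either. But following fixed pieces leads to $\ell_*$, because each of them leads to a label whose last occurrence among $t_0,\dots,t_a$ is later. This is a contradiction.

*The construction.* In each list that has free pieces, exchange the first piece with the earliest of the longest free pieces, and take the resulting tour. Do the same on the left of $t$, reading the walk backward. Let $w'$ be the result.

The pieces and the new lists can be read off from $(w',t)$. To recover $w$, we need only know how many places apart the two exchanged pieces are in each list. On each side of $t$ these numbers form an $r$-tuple with sum at most $p$. So $(w',t)$ has at most $\Lambda^2$ preimages.

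*The vertex $t$ is special in $w'$.* Its number of ancestors has not changed and is at most $p-1$. Let $t'_1<\dots<t'_a$ be its right ancestors in $w'$, where we may assume $a\ge1$, and let $d_1,\dots,d_a$ be the lengths of the successive pieces. A piece longer than all earlier ones is either first in its list or fixed. There are at most $2r-1$ such pieces, and the first piece is one of them.

For $i<a$, the right subtree of $t'_i$ has $d_{i+1}-1$ vertices. Its left subtree contains $t$ and has at least $d_1+\dots+d_i$ vertices. If the left subtree is light, then $d_{i+1}>d_1+\dots+d_i$. This happens for at most $2r-2$ indices $i<a$. Allowing also for $i=a$, the path to $t$ enters a light subtree at no more than $2r-1$ right ancestors. The same bound holds on the left. $\square$

**LEMMA 3.2.** *Let $T=2\Lambda^6$. At most $2^{-\lfloor N/T\rfloor}|\mathcal W|$ walks in $\mathcal W$ have height at most $p$.*

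*Proof.* Choose $\lfloor N/T\rfloor$ disjoint intervals of $T$ vertices. Call two walks equivalent if they differ only in the order of the edges within these intervals. The labels and levels at the ends of the intervals are constant on an equivalence class. The class is therefore a direct product of sets $\mathcal W(\Delta')$ with $\Delta'$ of size $T$.

If a walk has height at most $p$, so does each of the intervals, by Lemma 2.3. By Lemma 3.1 this holds for at most half of the elements of each factor. $\square$

**LEMMA 3.3.** *For every integer $b\ge1$, at least $N^{-4\lfloor N/b\rfloor}|\mathcal W|$ walks in $\mathcal W$ satisfy $\sigma<\log(16r^2b)$.*

*Proof.* A *loop* is a nonempty stretch of edges that begins and ends with the same label. It is *rising* if its first vertex is its lowest, and *falling* if its last vertex is its lowest. Cut a loop at its lowest vertex and interchange the two parts. The result is a loop based at the label of that vertex. It is rising if the total increment is positive and falling if the total increment is negative. We call this operation *rotation*.

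Given $w\in\mathcal W$, mark the first and the last vertex of each label that occurs. We transform $w$ by a sequence of moves. At every stage the current walk is obtained from a shorter string of edges, the *core*, by inserting loops at marked vertices. Initially the core is $w$. Every unmarked vertex of the core will always lie between the two marked vertices with its label.

Suppose the core has $rb+1$ consecutive unmarked vertices. Among those in positions $0,b,\dots,rb$, two have the same label. They bound a loop with at least $b$ and at most $rb$ edges, and these edges are consecutive in the current walk as well. Remove this loop from the core and from the walk, and rotate it. Let $\ell$ be the label at which it is now based.

- If the loop is rising, insert it at the first marked vertex with label $\ell$.
- If the loop is falling, insert it at the last marked vertex with label $\ell$.

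In both cases it is placed next to any loops already inserted there.

A move takes a positive total increment to an earlier place, or a negative one to a later place. The vertices between the two places are raised, and the other vertices outside the loop keep their levels. The lowest level of the inserted loop is the former level of the vertex at which it is inserted. So the new walk belongs to $\mathcal W$.

Each move shortens the core by at least $b$ edges, and the process ends after at most $\lfloor N/b\rfloor$ moves. A move is undone by choosing the start and the length of a block of edges, a cyclic shift, and a new position. There are at most $N^4$ such operations, including the identity. Hence each final walk comes from at most $N^{4\lfloor N/b\rfloor}$ walks $w$.

It remains to bound $\sigma$ for a final walk. Its vertices fall into at most $2r$ *runs*, each formed by a marked vertex and the loops inserted there, and at most $2r-1$ *gaps* between the runs. A gap has at most $rb$ vertices, so it has $\sigma\le\log(2rb)$ by (2.2).

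The loops of a run are all rising or all falling. If they are rising, every end vertex of a loop lies below all later vertices of the run. These vertices are therefore on the rightmost branch of the Cartesian tree of the run. Each subtree hanging off this branch has fewer than $rb$ vertices, and so has $\sigma\le\log(rb)$. Thus the run has $\sigma\le\log(2rb)$. The falling case is symmetric. Lemma 2.3 now gives

$$\sigma<\log(2rb)+1+\log(4r)=\log(16r^2b).\qquad\square$$

The factor $N^4$ paid for each move is affordable because a walk of height at most $p$ has $N<2^p$.

**THEOREM 3.4.** *Let (1.1) be admissible and let $C$ have nonnegative rank at most $r$. Then $Y_p\le X_k$ for every basic fixed-point iteration whenever*

$$k\ge6\log\binom{p+r}{r}+\log(pr^2)+7 .$$

*Proof.* Put $T=2\Lambda^6$ and $b=4pT$. The hypothesis says that $k\ge\log(16r^2b)$. We claim that, for every datum,

$$\#\{w\in\mathcal W:\ h(w)<p\}\le\#\{w\in\mathcal W:\ \sigma(w)<k\}. \tag{3.2}$$

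If $N\ge2^p$, the left-hand side is zero by (2.2). If $N<2^p$, then

$$N^{4\lfloor N/b\rfloor}\le2^{4p\lfloor N/b\rfloor}\le2^{\lfloor N/T\rfloor},$$

and (3.2) follows from Lemmas 3.2 and 3.3.

Now integrate (3.2) as in Lemma 2.4, sum over $N\ge1$, and add $W(\emptyset)$ to both sides. Lemma 2.2 gives $F_p\le X_k$, and Lemma 2.1 completes the proof. $\square$

*Remark 3.1.* The proof of $F_p\le X_k$ uses only that $B,C\ge0$ and that the operators $\mathcal M_{X_j}$, $j\ge0$, are $M$-matrices. It therefore applies also when $B$ and $C$ have zero entries, provided the latter condition holds.

## 4. A family of examples

We now show that the factor $r$ in the upper bound is necessary. In the following equations, Newton's method has to approach the $r$ diagonal entries of $S$ one after another.

*Example 4.1.* Let $r,s\ge1$ be integers and let $\delta=2^{-s-2}$. For $0<\eta<1$ and $1\le\ell\le r$, put

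$$a_\ell=\eta^\ell,\qquad \pi_\ell=(1-\delta^2)\delta^{2\ell-2}.$$

With $m=n=r$ and with $E$ the matrix of ones, take

$$A=D=\operatorname{diag}(a_1,\dots,a_r),\qquad B=E,\qquad C=\operatorname{diag}(\pi_1a_1^2,\dots,\pi_ra_r^2)+\eta^{2r+1}E .$$

Since $A$ and $D$ are diagonal, the iterations FP1, FP2, and FP3 of [9] all produce $\{F_p\}$.

**THEOREM 4.1.** *Let $p=r(s+4)2^{s+4}$. For all sufficiently small $\eta>0$, the equation in Example 4.1 is admissible,*

$$0\le S-F_p\le2^{-(r+4)(s+4)/2}\,S, \tag{4.1}$$

*and*

$$\|S-X_{(r-1)s+j}\|_\infty>2^{-j-1}\|S\|_\infty,\qquad 0\le j\le s. \tag{4.2}$$

*In particular, $\kappa(p,r)>rs$.*

*Proof. The limiting system.* Introduce the variables $y_{ij}=(a_i+a_j)x_{ij}$. The equation $X=\mathcal L^{-1}(B+XCX)$ becomes a quadratic system with nonnegative coefficients. As $\eta\to0$, its coefficients tend to those of

$$y_{ij}=1+\sum_{q=1}^r\pi_q\theta_{iq}\theta_{jq}\,y_{iq}y_{qj},$$

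where $\theta_{iq}=\lim a_q/(a_i+a_q)$ equals $1$, $\frac12$, or $0$ according as $q<i$, $q=i$, or $q>i$. The term $\eta^{2r+1}E$ contributes only coefficients of size at most $\eta$.

Writing $\ell=\min(i,j)$, rescale once more by

$$y_{\ell\ell}=\frac{2\delta^{2-2\ell}}{1+\delta}\,\xi_{\ell\ell},\qquad y_{ij}=\delta^{1-2\ell}\xi_{ij}\quad(i\ne j).$$

The equation takes the form $\xi=\Psi_\eta(\xi)$, and the limiting system $\xi=\Psi_0(\xi)$ is

$$\xi_{\ell\ell}=\frac{1+\delta}2\,\Gamma_{\ell\ell}+\frac{1-\delta}2\,\xi_{\ell\ell}^2, \tag{4.3}$$

$$\xi_{ij}=\delta\,\Gamma_{ij}+(1-\delta)\,\xi_{ij}\xi_{\ell\ell}\qquad(i\ne j), \tag{4.4}$$

where

$$\Gamma_{ij}=\delta^{2\ell-2}+(1-\delta^2)\sum_{q<\ell}\delta^{2(\ell-1-q)}\xi_{iq}\xi_{qj}. \tag{4.5}$$

The coefficients in (4.5) add up to one, so $\Psi_0(E)=E$.

Give the variable $\xi_{ij}$ the index $\iota_{ij}=2\ell-2$ if $i=j$, and $\iota_{ij}=2\ell-1$ otherwise. The Jacobian $J=\Psi_0'(E)$ is nonnegative, and its diagonal entries equal $1-\delta$. The other nonzero entries in each row belong to variables of smaller index and have sum at most 2. For $U_{ij}=(4/\delta)^{\iota_{ij}}$ we therefore have

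$$J(U)\le(1-\delta/2)\,U,\qquad E\le U\le(4/\delta)^{2r-2}E. \tag{4.6}$$

In particular, $J$ has spectral radius less than one.

*The fixed-point iteration for the limiting system.* For $0\le\xi\le E$, the inequality $1-xy\le(1-x)+(1-y)$ gives

$$0\le E-\Psi_0(\xi)\le J(E-\xi).$$

By (4.6), every entry of the error after $p$ steps from zero is at most

$$(4/\delta)^{2r-2}e^{-\delta p/2}=2^{-2(s+4)}(4/e^2)^{r(s+4)}<2^{-(r+4)(s+4)/2}. \tag{4.7}$$

*Newton's method for the limiting system.* For $0\le\xi\le E$ we have $0\le\Psi_0'(\xi)\le J$, so $I-\Psi_0'(\xi)$ has a nonnegative inverse. Taylor's formula, used as in (2.1), shows that the Newton iterates $\xi^k$ from $\xi^0=0$ are well defined and satisfy

$$0\le\xi^k\le\xi^{k+1}\le E,\qquad \xi^k\le\Psi_0(\xi^k).$$

Put $\beta_\ell^k=1-(1-\delta)\xi^k_{\ell\ell}$, so that $\delta\le\beta_\ell^k\le1$. We prove that

$$\beta_\ell^{k+1}\ge\tfrac12\beta_\ell^k, \tag{4.8}$$

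$$\beta_\ell^k\ge2\delta\ \text{ and }\ \ell<r\quad\Longrightarrow\quad\beta_{\ell+1}^k>\tfrac45. \tag{4.9}$$

The linearization of $\Gamma_{\ell\ell}$ at $\xi^k$, evaluated at $\xi^{k+1}$, is at most $\Gamma_{\ell\ell}(\xi^{k+1})\le1$. The Newton equation for (4.3) thus gives

$$\beta_\ell^k\,\xi_{\ell\ell}^{k+1}\le\frac{1+\delta}2-\frac{1-\delta}2\,(\xi_{\ell\ell}^k)^2 .$$

Multiplying by $2(1-\delta)$ and rearranging, we get $2\beta_\ell^k\beta_\ell^{k+1}\ge(\beta_\ell^k)^2+\delta^2$. This implies (4.8).

Next let $\beta_\ell^k\ge2\delta$. From $\xi^k\le\Psi_0(\xi^k)$ and (4.4), both $\xi^k_{\ell+1,\ell}$ and $\xi^k_{\ell,\ell+1}$ are at most $\delta/\beta_\ell^k\le\frac12$. Hence, by (4.5),

$$\Gamma_{\ell+1,\ell+1}(\xi^k)\le\delta^2+\tfrac14<\tfrac13.$$

From $\xi^k\le\Psi_0(\xi^k)$ and (4.3),

$$(\beta_{\ell+1}^k)^2\ge1-(1-\delta^2)\,\Gamma_{\ell+1,\ell+1}(\xi^k)>\tfrac23 ,$$

which proves (4.9).

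We have $\beta_1^0=1$ and $\frac45\,2^{-s}>2\delta$. By (4.8), (4.9), and induction, $\beta_\ell^{(\ell-1)s}>\frac45$ for $\ell=1,\dots,r$. For $k=(r-1)s+j$ with $0\le j\le s$, it follows that

$$1-\xi_{rr}^k=\frac{\beta_r^k-\delta}{1-\delta}>\tfrac45\,2^{-j}-\delta>2^{-j-1}. \tag{4.10}$$

*Return to $\eta>0$.* By the implicit function theorem, for small $\eta$ there is a positive fixed point $\xi_\eta$ of $\Psi_\eta$ such that $\xi_\eta\to E$ and $\Psi_\eta'(\xi_\eta)$ has spectral radius less than one. So the equation is admissible. If $\zeta$ is its minimal solution in the new variables, then

$$0\le\xi_\eta-\zeta\le\Psi_\eta'(\xi_\eta)(\xi_\eta-\zeta),$$

and therefore $\zeta=\xi_\eta$.

Both iterations are invariant under our linear scalings, and any fixed number of their iterates converge to those of the limiting system as $\eta\to0$. Thus (4.1) follows from the strict inequality (4.7).

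In the original variables, the $(r,r)$ entry of $S$ has order exactly $\eta^{-r}$, and the other entries are $O(\eta^{1-r})$. Hence $\|S-X_k\|_\infty/\|S\|_\infty\to1-\xi_{rr}^k$, and (4.2) follows from (4.10).

Finally, (4.1) and the case $j=s$ of (4.2) show that $F_p\le X_{rs}$ is false. $\square$

*Remark 4.1.* In Example 4.1 the matrix $B$ has rank one, and $\mathcal M_S$ is nonsingular for small $\eta$. The nonnegative rank of $C$ therefore cannot be replaced by that of $B$ in Theorem 3.4, and the lower bound remains valid if singular equations are excluded.

*Proof of Theorem 1.2.* Inequality (1.5) is Theorem 3.4. Put $x=p/r$.

If $x\le1$, then Lemma 2.1 gives $\kappa(p,r)\le p\le r\log(1+x)$. If $x\ge1$, we use $1+pr\le\Lambda\le(e(1+x))^r$ to get

$$\kappa(p,r)\le8\log\Lambda+8\le28\,r\log(1+x).$$

For the lower bound, note that $\kappa$ is nondecreasing in both arguments. If $x\ge160$, let $s\ge1$ be the largest integer with $(s+4)2^{s+4}\le x$. Then $\kappa(p,r)>rs$ by Theorem 4.1. Since $x<(s+5)2^{s+5}$ and $s+5\le\log x$, we have

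$$s>\log x-\log\log x-5\qquad\text{and}\qquad 9s\ge\log(1+x).$$

This proves (1.6) and the lower bound in this range.

If $x<160$, put $r'=\lfloor p/160\rfloor<r$. Then $\kappa(p,r)\ge r'+1$. This is trivial for $r'=0$, and otherwise follows from Theorem 4.1 with $r'$ in place of $r$ and $s=1$. Hence $\kappa(p,r)>p/160\ge(\ln2/160)\,r\log(1+x)$. $\square$

## 5. Some consequences for algorithms

We can now answer the question about the fixed-point phase of Algorithm 4.4 in [9].

**COROLLARY 5.1.** *Let (1.1) be admissible and let $C$ have nonnegative rank at most $r$. Let $Z$ be obtained from zero by $p$ steps of a basic fixed-point iteration followed by $q$ Newton steps. Then*

$$0\le S-X_{\kappa(p,r)+q}\le S-Z .$$

*Proof.* Apply $\mathcal N$ to both sides of $Y_p\le X_{\kappa(p,r)}$ a total of $q$ times, using Lemma 2.1. $\square$

The fixed-point phase thus saves at most $O(r\log(1+p/r))$ Newton steps, for any splitting and any tolerance on the error. By Section 4, savings of this order do occur for suitable equations and tolerances.

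*Remark 5.1.* The result is also a lower bound for (1.4) on each individual equation. Suppose that the error of $X_k$ exceeds a tolerance, in a given entry or in a monotone norm, and that $Y_p$ meets this tolerance. Then $k<\kappa(p,r)$, so

$$p>r\big(2^{k/(28r)}-1\big).$$

For the transport equations of [10] we have $r=1$, and Theorem 3.4 gives $p>2^{k/7-1}-1$ for every quadrature rule and all values of the physical parameters.

A natural way to improve the cheap steps is to reuse a recent Jacobian. The same upper bound applies to each such stage.

**COROLLARY 5.2.** *Under the hypotheses on (1.1) in Corollary 5.1, let $Z_0=0$. For $i=1,\dots,q$, let $Z_i$ be obtained from $Z_{i-1}$ by $p_i\ge1$ steps of the iteration*

$$X\mapsto X+\mathcal M_{Z_{i-1}}^{-1}\mathcal R(X).$$

*Then $Z_q\le X_k$ for $k=\sum_{i=1}^q\kappa(p_i,r)$.*

*Proof.* Suppose that $Z=Z_{i-1}$ lies in $\Omega$ and that $\mathcal R(Z)>0$, as is true for $i=1$. The equation

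$$\mathcal R(Z+H)=HCH-H(D-CZ)-(A-ZC)H+\mathcal R(Z)=0$$

satisfies (1.2), has the positive solution $S-Z$, and has the same matrix $C$. The $i$th stage is FP3 for this equation. By Theorem 1.1, $Z_i\in\Omega$ and $\mathcal R(Z_i)>0$. By the definition of $\kappa$, we have $Z_i\le\mathcal N^{\kappa(p_i,r)}(Z_{i-1})$. The conclusion follows by induction from Lemma 2.1. $\square$

## 6. Conclusions

For admissible equations whose quadratic coefficient has nonnegative rank at most $r$, the largest number of Newton steps needed to match $p$ basic fixed-point steps is of order $r\log(1+p/r)$. The upper bound is entrywise and needs no assumption on the size of the coefficients or the distance to the singular case. The lower bound is attained with diagonal $A$ and $D$, where the simplest iteration in the class is also the fastest.

These results compare errors in exact arithmetic. They do not compare residuals, and they do not cover the final double Newton step of [9]. The constants have not been optimized: for $r=1$, the bound (1.5) improves on $\kappa\le p$ only when $p$ is about 50 or larger. As $r$ and $p/r$ both tend to infinity, (1.5) and (1.6) place $\kappa(p,r)/(r\log(p/r))$ between $1-o(1)$ and $6+o(1)$. We do not know whether this ratio tends to 1, or whether $\kappa(2^k-1,1)=k$ for all $k$.
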